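\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\up}[1]{\lceil #1\rceil_\theta}

\begin{document}

\title{An $O(\min\{k,n-k\})$-competitive Online Algorithm for the Dual of the $k$-Server Linear Program, and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the dual of the natural flow relaxation of the $k$-server problem can be solved online, when the dual variables of each time step are set irrevocably. Over metric spaces with $n$ points, the worst-case competitive ratio is $\Theta(\min\{k,n-k\})$. The upper bound holds on every finite metric space, with no restriction on running time. The lower bound holds already on hierarchically well-separated trees of depth two. Consequently no forward-time primal-dual analysis of this relaxation proves a ratio $o(k)$ on such trees, and the analysis proposed by Chen (2015) cannot be repaired within its framework.
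\end{abstract}

\section{Introduction}

In the $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS}, requests appear one at a time in a metric space, and one of $k$ servers must reach each request before the next is revealed. The cost is the total distance travelled. No deterministic algorithm is better than $k$-competitive \cite{MMS}. Koutsoupias and Papadimitriou proved that the work function algorithm is $(2k-1)$-competitive \cite{KP}, and Coester, Koutsoupias and Zbysi\'nski recently improved this to $k$ \cite{CKZ}.

For randomized algorithms, Bansal et al.\ obtained the first ratio polylogarithmic in $k$ and the number $n$ of points \cite{BBMN}. Bubeck et al.\ obtained $O(\log^2k)$ on hierarchically well-separated trees (HSTs), and hence $O(\log^2k\log n)$ in general \cite{BCLLM}. There is a worst-case lower bound of $\Omega(\log^2k)$ \cite{BCR}, and a recent preprint matches it on all metric spaces \cite{OAI}.

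A persistent hope has been to solve the problem by the online primal-dual method \cite{BN}, in which a dual solution is built alongside the algorithm and pays for its moves. Young analyzed weighted caching through a dual of the $k$-server problem and suggested extending the approach to general metrics \cite{Y}. Bansal, Buchbinder and Naor used the method to get ratio $O(\log k)$ on weighted stars \cite{BBN07}, and applied it to metrical task systems on HSTs \cite{BBN10}. Chen \cite{Chen} proposed to carry it over to $k$ servers on HSTs. His algorithm sets one dual variable per tree node after each request, and he asserts that it is $4\ell\ln(1+k)$-competitive against this dual solution on trees of depth $\ell$.

Such an analysis contains a claim that does not mention the servers: the dual program can itself be solved online within the stated factor. We ask what the best factor is. The closest earlier work is by Buchbinder, Coester and Naor \cite{BCN}. They showed that the dual of the more general $k$-taxi problem has no competitive online algorithm, even for $k=1$, by an argument that uses relocation requests. They then analyzed $k$-taxi and $k$-server on trees by constructing the dual backwards in time. For the $k$-server dual in forward time, we know of no earlier nontrivial lower bound and no competitive algorithm for general metrics.

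Let $m=\min\{k,n-k\}$. We prove the following.
\begin{enumerate}
\item For all $n>k$, there are HSTs of depth two that force ratios arbitrarily close to $m$ on every online dual algorithm (Theorem \ref{t:lower}).
\item On every HST there is a $(2m-1)$-competitive online dual algorithm (Theorem \ref{t:hst}).
\item On every finite metric space there is an $O(m)$-competitive online dual algorithm (Theorem \ref{t:main}).
\end{enumerate}
So the worst-case ratio jumps from $O(\log k)$ to $\Omega(k)$ between depth one and depth two, and its order grows no further on arbitrary metrics. The first result shows that the analysis in \cite{Chen} is incorrect, although the $O(\log k\log^2n)$ bound announced there is true by \cite{BCLLM}.

Our lower bound concerns the natural relaxation with irrevocable dual variables. It does not apply to the extended formulation of \cite{BCLLM}, to the hitting set relaxation of \cite{GKP}, or to analyses that revise earlier dual variables. Our algorithms use the work function, and we make no claim of efficiency.

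The lower bound is short. As in \cite{BCN}, the adversary reads the current dual solution before choosing its next requests. The main work is in the upper bounds. First, we reduce the problem to finding a concave Lipschitz substitute for the work function whose value at a point depends only on the face of the polytope containing that point. On an HST we obtain one by adding the sum of pairwise distances and taking a concave envelope. This sum is the Double Coverage potential term of \cite{CKPV,CL}. Our exchange argument for it is related to the balanced rounding of \cite{BBMN} and to the discrete convexity of tree metrics \cite{HM}.

A random tree embedding \cite{B96,FRT} would now give $O(m\log n)$ in general. To lose only a constant, we minimize over trees whose edges have speeds, charging for kinetic energy. The picture is that of sticky particles \cite{BG}. The key lemma says that in an optimal tree every branch carrying a unit of mass moves at no more than half the speed limit. Trees that adapt to the input appear in \cite{BCLLM,Lee,CH}, and random shifting of scales is taken from \cite{FRT}.

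\section{Preliminaries}

Let $(M,d)$ be a metric space with $n$ points and diameter $\Delta$. Let $1\le k<n$ and $m=\min\{k,n-k\}$. A \emph{configuration} is a $k$-subset of $M$. We identify sets and multisets with their multiplicity vectors, and write $x(A)=\sum_{p\in A}x(p)$. Put
\[
K=\{x\in[0,1]^M: x(M)=k\},\qquad K_r=\{x\in K: x(r)=1\}.
\]
The vertices of $K$ are the configurations, and those of $K_r$ are the configurations containing $r$.

For nonnegative vectors $x,y$ of equal mass, $\|x-y\|$ is the least cost $\sum\gamma(p,q)d(p,q)$ of a transport plan $\gamma$ from $x$ to $y$. By linear programming duality,
\begin{equation}\label{e:KR}
\|x-y\|=\max\{\langle f,x-y\rangle : f:M\to\mathbb R\text{ is 1-Lipschitz}\}.
\end{equation}
Lipschitz constants of functions of configurations, multisets or vectors refer to this distance. Two configurations are at distance at most $m\Delta$.

We use the minimax theorem \cite{Sion}: if a continuous function on a product of two compact convex subsets of Euclidean spaces is concave in the first argument and convex in the second, then its max-min equals its min-max.

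Fix an initial configuration $X_0$ and requests $r_1,\dots,r_N$. Let $\OPT_t$ be the optimal cost of serving the first $t$ requests. The natural relaxation is the following.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
(P)\quad Minimize $\sum_{t=1}^N\|x_t-x_{t-1}\|$\\[3pt]
subject to $x_0=X_0$, and $x_t\in K_{r_t}$ for $1\le t\le N$.}}
\end{center}

This is a minimum cost flow problem with integral bounds, so its value is $\OPT_N$. We write its dual in terms of affine functions $\Lambda_t(x)=c_t+\langle f_t,x\rangle$, for $0\le t\le N$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
(D)\quad Maximize $D_N=\min_{x\in K}\Lambda_N(x)$\\[3pt]
subject to\\
\hspace*{1cm}$f_t$ is 1-Lipschitz for every $t$;\hfill(D1)\\
\hspace*{1cm}$\Lambda_0(X_0)\le0$;\hfill(D2)\\
\hspace*{1cm}$\Lambda_t(x)\le\Lambda_{t-1}(x)$ for every $t\ge1$ and $x\in K_{r_t}$.\hfill(D3)}}
\end{center}

\begin{lemma}
The optimal value of (D) is $\OPT_N$.
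\end{lemma}
\begin{proof}
Feasible solutions of (P) and (D) satisfy $\Lambda_t(x_t)\le\Lambda_{t-1}(x_t)\le\Lambda_{t-1}(x_{t-1})+\|x_t-x_{t-1}\|$. Summing gives $D_N\le\OPT_N$. Conversely, by \eqref{e:KR} and the minimax theorem there are 1-Lipschitz functions $f_0,\dots,f_{N-1}$ such that, with $f_N=0$,
\[
\OPT_N=-\langle f_0,X_0\rangle+\sum_{t=1}^N\min_{x\in K_{r_t}}\langle f_{t-1}-f_t,x\rangle .
\]
Let $c_0,\dots,c_N$ be the partial sums of the right side.
\end{proof}

Thus any loss below comes from solving (D) online, and none from an integrality gap.

\begin{definition}
An \emph{online dual algorithm} builds a feasible solution of (D), choosing $\Lambda_t$ from $M$, $X_0$ and $r_1,\dots,r_t$ only. It is \emph{$\rho$-competitive} if there is a constant $c$ such that $D_N\ge\OPT_N/\rho-c$ for every request sequence. For a randomized algorithm, $D_N$ is replaced by $\E D_N$.
\end{definition}

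Randomization does not help. The functions $\E\Lambda_t$ form a deterministic online solution, and $\min_K\E\Lambda_N\ge\E\min_K\Lambda_N$.

\begin{definition}
An \emph{HST} is a rooted tree whose leaves all have the same depth and whose edge lengths decrease by a factor $\sigma>1$ from each level to the next. Its metric space is the set of leaves. This space is an \emph{ultrametric}: $d(p,q)\le\max\{d(p,o),d(o,q)\}$ for all $p,q,o$.
\end{definition}

The \emph{work function} is defined on configurations by
\[
w_0(X)=\|X-X_0\|,\qquad w_t(X)=\min_{Y\ni r_t}\big(w_{t-1}(Y)+\|X-Y\|\big).
\]
The following standard facts are immediate from the definition (see \cite{KP}).

\begin{lemma}\label{l:wf}
The function $w_t$ is 1-Lipschitz and $\min w_t=\OPT_t$. If $r_t\in X$, then $w_t(X)=w_{t-1}(X)$.
\end{lemma}

\section{An $\Omega(m)$ Lower Bound for the Online Dual on an HST with Depth Two}

Let $0<\varepsilon<1/2$. Divide the $n$ points into two groups, each with at least $m$ points. Distinct points of one group are at distance $\varepsilon$, and points of different groups are at distance 1. This is an HST of depth two with $\sigma=(1-\varepsilon)/\varepsilon$.

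The adversary makes the number of servers in the first group walk along $m+1$ consecutive integers. Every step costs 1. An affine function cannot grow in both directions, so the dual profits only at the two ends of the range. Proofs that are not given in the text are in the Appendix.

\begin{theorem}\label{t:lower}
On this HST, for every initial configuration, every online dual algorithm has competitive ratio at least $m/(1+m\varepsilon)$.
\end{theorem}

The dual program of \cite{Chen} is written in other variables. For a non-root node $v$, let $d_v$ be the length of the edge above $v$. The variables are $a_{S,t}\ge0$ for $S\subseteq M$ with $|S|>k$, together with $b_{v,t}\in[0,2d_v]$ and $\gamma_p$. Let $B_t(p)$ be the sum of $b_{v,t}$ over the leaf $p$ and its non-root ancestors. The constraints and the objective are
\begin{gather*}
\gamma_p\le B_1(p),\qquad \sum_{S\ni p}a_{S,t}\le B_{t+1}(p)-B_t(p)\quad(p\ne r_t),\\
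V_N=\sum_{p\notin X_0}\gamma_p+\sum_{t\le N}\sum_S(|S|-k)a_{S,t}.
\end{gather*}
The variables $\gamma_p$ and $b_{v,1}$ are fixed at time 0, and $a_{S,t}$ and $b_{v,t+1}$ are fixed at time $t$.

\begin{corollary}\label{c:chen}
On the HST above, suppose that an online algorithm maintains a feasible solution of this program with $V_N\ge\OPT_N/\rho-c$ for every request sequence. Then $\rho\ge m/(1+m\varepsilon)$.
\end{corollary}

The proof of Theorem 4.7 in \cite{Chen} asserts that a feasible solution is maintained and that $4\ell\ln(1+k)V_N$ is at least the cost of a fractional $k$-server solution. That cost is at least $\OPT_N$. For $\ell=2$, $n=2k$, $k\ge27$ and small $\varepsilon$, this contradicts Corollary \ref{c:chen}, whatever update rates are used.

\section{A $(2m-1)$-competitive Online Dual Algorithm on an HST}

We first give a reduction that holds in every finite metric space. A configuration $X$ is \emph{compatible} with $x\in K$ if $X(p)=x(p)$ whenever $x(p)\in\{0,1\}$.

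\begin{definition}
For $\rho\ge1$, a \emph{$\rho$-envelope} assigns to every 1-Lipschitz function $w$ on configurations a function $\Phi_w:K\to\mathbb R$ such that:

(E1) $\Phi_w$ is concave and $\rho$-Lipschitz;

(E2) $\min w\le\Phi_w\le\max w+\rho m\Delta$;

(E3) $\Phi_w(x)=\Phi_{w'}(x)$ whenever $w$ and $w'$ agree on all configurations compatible with $x$.
\end{definition}

Given an envelope, the algorithm keeps an affine function above the envelope of the work function.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 4.1.} The online dual algorithm.\\[3pt]
1. At time 0, let $G_0$ be the constant function $\max_K\Phi_{w_0}$, and output $\Lambda_0=0$.\\
2. When $r_t$ arrives, compute $w_t$.\\
3. Choose $G_t(x)=c+\langle f,x\rangle$, with $f$ a $\rho$-Lipschitz function on $M$, such that\\
\hspace*{1cm}$G_t\ge\Phi_{w_t}$ on $K$ \quad and \quad $G_t\le G_{t-1}$ on $K_{r_t}$.\\
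4. Output $\Lambda_t=(G_t-G_0)/\rho$.}}
\end{center}

\begin{theorem}\label{t:red}
If a $\rho$-envelope exists, then step 3 is always possible, the output is feasible for (D), and $D_N\ge\OPT_N/\rho-2m\Delta$.
\end{theorem}

The map $x\mapsto\mathbf 1-x$ exchanges $k$ with $n-k$ and preserves distances, concavity and compatibility. So in constructing envelopes \emph{we assume that $k=m$}. We extend each $w$ to multisets of size $m$ by
\[
w(X)=\min\Big\{\max w,\ \min_Y\big(w(Y)+\|X-Y\|\big)\Big\},
\]
where $Y$ ranges over configurations. The extension is 1-Lipschitz and has the same minimum and maximum.

\begin{definition}
A \emph{hierarchy} is a symmetric function $u:M\times M\to[0,\infty)$ such that $u(p,q)\le\max\{u(p,o),u(o,q)\}$ for all $p,q,o$. We allow $u(p,p)>0$. If $\lambda\ge u(p,p)$, the \emph{$\lambda$-cluster} of $p$ is $\{q:u(p,q)\le\lambda\}$. A cluster $A$ is \emph{protected} if, for some $\lambda$, it is a $\lambda$-cluster and
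\[
u(a,b)\ge\lambda+2d(a,b)\qquad\text{for all }a\in A,\ b\notin A.
\]
\end{definition}

For fixed $\lambda$ the $\lambda$-clusters are disjoint, and any two clusters are disjoint or nested. For a multiset $X=\{p_1,\dots,p_m\}$, put $S_u(X)=\sum_{i<j}u(p_i,p_j)$. For $x\in K$, define
\[
F(w,u,x)=\max\big\{\E[w(X)+S_u(X)] : X\text{ is a random multiset of size }m,\ \E X=x\big\}.
\]
Mixing distributions shows that $F$ is concave in $x$. The term $S_u$ rewards spreading the points out, and the next lemma says that this reward overrides $w$.

\begin{lemma}\label{l:bal}
The maximum defining $F(w,u,x)$ is attained by a random multiset $X$ such that, with probability one, $X(A)\in\{\lfloor x(A)\rfloor,\lceil x(A)\rceil\}$ for every protected cluster $A$.
\end{lemma}

We call such an $X$ a \emph{balanced maximizer}.

\begin{lemma}\label{l:ultra}
If $d$ is an ultrametric, then $\Phi_w(x)=F(w,2d,x)$ is a $(2m-1)$-envelope.
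\end{lemma}

If $m=1$, then $\Phi_w(x)=\sum_px(p)w(\{p\})$ is a 1-envelope in every metric space. Theorem \ref{t:red} now gives the following conclusion.

\begin{theorem}\label{t:hst}
On every finite ultrametric, and in particular on every HST, there is a $(2m-1)$-competitive online dual algorithm. If $k=1$ or $n=k+1$, there is a 1-competitive online dual algorithm on every finite metric space.
\end{theorem}

\section{An $O(m)$-competitive Online Dual Algorithm on Any Finite Metric Space}

In this section $k=m\ge2$ and $d$ is arbitrary. A minimum of concave functions is concave, so we are free to choose a different tree for every $x$.

A \emph{timed tree} is a finite rooted tree in which every node $v$ has a height $H(v)\ge0$, and heights strictly increase towards the root. The edge above $v$ has a \emph{speed} $s(v)\in[0,1]$. Its \emph{duration} $\tau(v)$ is the difference of the heights of its ends, its \emph{length} is $s(v)\tau(v)$, and its \emph{energy} is $s(v)^2\tau(v)$. The root is given speed 0. Let $\len(v,v')$ be the length of the path between two nodes, and let $e(v)$ be the total energy of the path from $v$ to the root.

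We may subdivide an edge, keeping its speed, or add an edge of speed 0 above the root. This changes none of the quantities below. So we may speak of the ancestor of a node at any greater height.

\begin{definition}
A \emph{placement} $T$ is a timed tree with a node $z_p$ for every $p\in M$ such that, writing $h_p=H(z_p)$,
\begin{equation}\label{e:dom}
d(p,q)\le\len(z_p,z_q)+2h_p+2h_q\qquad\text{for all }p,q\in M.
\end{equation}
Several points may be placed at one node, and that node need not be a leaf.
\end{definition}

Let $h(p,q)$ be the height of the lowest common ancestor of $z_p$ and $z_q$. Then $h$ is a hierarchy with $h(p,p)=h_p$. Speeds are at most 1, so $\len(z_p,z_q)\le2h(p,q)-h_p-h_q$. Hence
\begin{equation}\label{e:four}
d(p,q)\le4h(p,q).
\end{equation}

For $\theta\in[0,1)$ and $\xi>0$, let $\up\xi$ be the least number of the form $2^{i+\theta}$, $i\in\mathbb Z$, that is at least $\xi$. Let $\up0=0$. For $\xi>0$ we have $\xi\le\up\xi<2\xi$, and for $\xi'\ge\xi\ge0$,
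\begin{equation}\label{e:shift}
\int_0^1\big(\up{\xi'}-\up\xi\big)\,d\theta=\frac{\xi'-\xi}{\ln2}\le\frac32(\xi'-\xi).
\end{equation}

Define the hierarchy $u_\theta(p,q)=16\up{h(p,q)}$. \emph{Every cluster of $u_\theta$ is protected.} Indeed, a cluster $A$ is a $\lambda$-cluster for $\lambda=\max_{A\times A}u_\theta$. If $a\in A$ and $b\notin A$, then $u_\theta(a,b)>\lambda$, and hence $u_\theta(a,b)\ge2\lambda$. By \eqref{e:four}, $u_\theta(a,b)-\lambda\ge8h(a,b)\ge2d(a,b)$.

Our envelope is
\begin{align*}
\Psi_w(T,x)&=\int_0^1F(w,u_\theta,x)\,d\theta+\sum_{p\in M}x(p)\big(1728m\cdot e(z_p)+7000m\cdot h_p\big),\\
\Phi_w(x)&=\inf_T\Psi_w(T,x).
\end{align*}
We have not optimized the constants. The first lemma holds because a point can always move at the price of being placed higher in the tree.

\begin{lemma}\label{l:lip}
The function $\Phi_w$ satisfies (E1) and (E2) with $\rho=7024m$.
\end{lemma}

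It remains to prove (E3). For this we study the trees that attain the infimum.

\begin{lemma}\label{l:exist}
For every $w$ and every $x\in K$, some placement attains $\Phi_w(x)$.
\end{lemma}

Call such a placement \emph{optimal}. For a node $v$, let $x(v)$ be the total mass of the points placed at or below $v$.

\begin{lemma}\label{l:speed}
In an optimal placement, every node $v$ with $x(v)\ge1$ satisfies
\[
s(v)\le\frac12-\frac13\sqrt{x(v)/m}.
\]
\end{lemma}

The proof delays one merge by an infinitesimal time. It shows that the speed can rise from a node to a child only by a constant times the drop in $\sqrt{x(v)/m}$. These drops telescope, so the depth of the tree plays no role.

A branch that is well below the speed limit can be joined cheaply by a new branch that starts at height 0. This gives the next lemma.

\begin{lemma}\label{l:light}
In an optimal placement, suppose that $x(p)>0$ and $h_p>0$. Then the ancestor $v$ of $z_p$ at height $2h_p$ has $x(v)<1$.
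\end{lemma}

\begin{theorem}\label{t:env}
Every finite metric space has a $7024m$-envelope.
\end{theorem}
\begin{proof}
The case $m=1$ was treated in Section 4. Otherwise, by Lemma \ref{l:lip}, only (E3) remains. Suppose that $w$ and $w'$ agree on the configurations compatible with $x$, and let $T$ be optimal for $w$ and $x$. Fix $\theta$, and let $X$ be a balanced maximizer for $F(w',u_\theta,x)$. Consider a point $p$.
\begin{itemize}
\item If $x(p)=0$, then $X(p)=0$.
\item If $x(p)>0$ and $h_p=0$, then $\{p\}$ is a 0-cluster by \eqref{e:four}. So $X(p)\in\{\lfloor x(p)\rfloor,\lceil x(p)\rceil\}$.
\item If $x(p)>0$ and $h_p>0$, let $A$ be the $u_\theta(p,p)$-cluster of $p$. Every $q\in A$ has $h(p,q)\le\up{h_p}<2h_p$. Lemma \ref{l:light} gives $x(A)<1$. So $0<x(p)<1$ and $X(p)\le X(A)\le1$.
\end{itemize}
Hence $X$ is always a configuration compatible with $x$. It follows that $w'(X)=w(X)$, and so $F(w',u_\theta,x)\le F(w,u_\theta,x)$. Therefore $\Phi_{w'}(x)\le\Psi_{w'}(T,x)\le\Psi_w(T,x)=\Phi_w(x)$. The reverse inequality follows by symmetry.
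\end{proof}

Combining Theorems \ref{t:lower}, \ref{t:red} and \ref{t:env}, we reach our main result.

\begin{theorem}\label{t:main}
Let $1\le k<n$ and $m=\min\{k,n-k\}$. On every metric space with $n$ points and diameter $\Delta$, there is a deterministic online dual algorithm with
\[
D_N\ge\frac{\OPT_N}{7024m}-2m\Delta
\]
for every request sequence. The supremum, over all metric spaces with $n$ points, of the best competitive ratio for the online dual is $\Theta(m)$.
\end{theorem}

Envelopes also give an inequality that involves no requests. It bounds the movement of a random set by the predictable part of that movement.

\begin{corollary}\label{c:mart}
Let $X_0,X_1,\dots,X_N$ be random $k$-subsets of a finite metric space, adapted to a filtration $(\mathcal F_t)$. With $\rho=7024m$,
\[
\E\sum_{t=1}^N\|X_t-X_{t-1}\|\le\rho\,\E\sum_{t=1}^N\big\|\E[X_t\mid\mathcal F_{t-1}]-X_{t-1}\big\|+2\rho m\Delta .
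\]
\end{corollary}

\section{Conclusion}

With irrevocable variables, the dual of the natural $k$-server relaxation has worst-case competitive ratio $\Theta(\min\{k,n-k\})$ on metric spaces with $n$ points. On HSTs the worst-case ratio lies between $m$ and $2m-1$. We do not know whether ratio exactly $m$ is always achievable, or whether ratio $O(m)$ can be achieved in polynomial time.

\section*{Appendix}

\subsection*{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We may assume that the algorithm is deterministic. Choose points $a_1,\dots,a_m$ in the first group and $b_1,\dots,b_m$ in the second. Choose a set $I$ of $k-m$ further points, which is possible since $n\ge k+m$. For $0\le j\le m$, put
\[
X^j=I\cup\{a_1,\dots,a_j\}\cup\{b_{j+1},\dots,b_m\}.
\]
Fix a large integer $J$. The input has phases $0,1,\dots,J$. Phase $i$ has an index $j_i$ and consists of $\lceil J/\varepsilon\rceil$ rounds, each of which requests every point of $X^{j_i}$ once. We take $j_0=0$, and we will choose $j_{i+1}=j_i\pm1$.

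\emph{The optimal cost.} Suppose that a solution never occupies $X^{j_i}$ during phase $i$. Then it moves in every round of that phase and pays at least $J$. Otherwise it occupies $X^{j_0},\dots,X^{j_J}$ in order, and again pays at least $J$. So $\OPT_N\ge J$.

\emph{The dual value.} Let $\Lambda=c+\langle f,\cdot\rangle$ be the affine function at the end of phase $i$, and put
\[
\psi_i(j)=\Lambda(X^j)-\frac{j(m-j)}m .
\]
If $0<j<m$, then
\[
\psi_i(j+1)+\psi_i(j-1)-2\psi_i(j)=f(a_{j+1})-f(a_j)+f(b_j)-f(b_{j+1})+\frac2m\le2\varepsilon+\frac2m .
\]
If $j\in\{0,m\}$, then passing to the only neighbor of $j$ increases $\psi_i$ by at most $1-(m-1)/m=1/m$. In both cases we can choose $j_{i+1}=j_i\pm1$ in $\{0,\dots,m\}$ with
\[
\psi_i(j_{i+1})\le\psi_i(j_i)+\varepsilon+1/m .
\]
Every request of phase $i+1$ lies in $X^{j_{i+1}}$, so (D3) gives $\psi_{i+1}(j_{i+1})\le\psi_i(j_{i+1})$. Likewise $\psi_0(0)\le\Lambda_0(X^0)$, which is at most $m$ by (D1) and (D2). Hence
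\[
D_N\le\Lambda_N(X^{j_J})\le\psi_J(j_J)+m/4\le J(\varepsilon+1/m)+5m/4 .
\]
Letting $J\to\infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:chen}]
Define $\Lambda_t(x)=V_t-\sum_p(1-x(p))B_{t+1}(p)$. This function is known at time $t$, and its linear part is $f_t=B_{t+1}$.

The difference $B_{t+1}(p)-B_{t+1}(q)$ is at most twice the length of the path from $p$ to the lowest common ancestor of $p$ and $q$. That is $d(p,q)$, so (D1) holds. The constraints $\gamma_p\le B_1(p)$ give (D2). If $X$ is a configuration containing $r_t$, then
\[
V_t-V_{t-1}\le\sum_S|S\setminus X|\,a_{S,t}=\sum_{p\notin X}\sum_{S\ni p}a_{S,t}\le\sum_{p\notin X}\big(B_{t+1}(p)-B_t(p)\big).
\]
This is (D3) at the vertices of $K_{r_t}$, and therefore on all of $K_{r_t}$. Finally $B_{N+1}\le1$ on our tree, so $D_N\ge V_N-n$. Now apply Theorem \ref{t:lower}.
\end{proof}

\subsection*{Proofs for Section 4}

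\begin{proof}[Proof of Theorem \ref{t:red}]
Write $\Phi_t=\Phi_{w_t}$, and assume inductively that $G_{t-1}\ge\Phi_{t-1}$ on $K$. Every configuration compatible with a point $y\in K_{r_t}$ contains $r_t$. By Lemma \ref{l:wf} and (E3), $\Phi_t(y)=\Phi_{t-1}(y)$. Hence, by (E1),
\[
\Phi_t(x)\le\Phi_t(y)+\rho\|x-y\|\le G_{t-1}(y)+\rho\|x-y\|\qquad(x\in K,\ y\in K_{r_t}).
\]
Let $f$ range over the compact convex set of $\rho$-Lipschitz functions that vanish at a fixed point of $M$. By \eqref{e:KR}, the last inequality says that
\[
\max_{(x,y)\in K\times K_{r_t}}\ \min_f\ \big[\Phi_t(x)-G_{t-1}(y)-\langle f,x-y\rangle\big]\le0 .
\]
The bracket is continuous, concave in $(x,y)$ and affine in $f$. By the minimax theorem, a single $f$ satisfies
\[
\max_{x\in K}\big(\Phi_t(x)-\langle f,x\rangle\big)\le\min_{y\in K_{r_t}}\big(G_{t-1}(y)-\langle f,y\rangle\big).
\]
For any $c$ between the two sides, $G_t=c+\langle f,\cdot\rangle$ is as required in step 3.

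Conditions (D1)--(D3) hold by construction. By (E2), $G_0\le m\Delta+\rho m\Delta\le2\rho m\Delta$ and $G_N\ge\Phi_N\ge\min w_N=\OPT_N$. Therefore $D_N\ge\OPT_N/\rho-2m\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bal}]
Among the optimal distributions, choose one that maximizes $\E S_u(X)$. Let $A$ be a protected cluster, with parameter $\lambda_0$. It suffices to show that $|X(A)-Y(A)|\le1$ for any two multisets $X,Y$ in the support, because the mean of $X(A)$ is $x(A)$. Suppose instead that $R=X-Y$ satisfies $R(A)\ge2$.

\emph{Choice of two points.} The clusters and the singletons form a laminar family. Each member with more than one point is partitioned by its maximal proper submembers. Starting from $A$, repeatedly pass to a part on which $R$ is positive. We reach a point $a\in A$ such that $R(a)\ge1$, and $R(C)\ge1$ for every cluster $C$ with $a\in C\subseteq A$.

Let $\lambda_1$ be the least $\lambda\ge\lambda_0$ for which the $\lambda$-cluster of $a$ has $R$-value at most 1. It exists because $R(M)=0$, and $\lambda_1>\lambda_0$. The set $\{q:u(a,q)<\lambda_1\}$ has $R$-value at least 2. So $Q=\{q:u(a,q)=\lambda_1\}$ has $R(Q)\le-1$. Partition $Q$ into the maximal members of the laminar family that it contains, and descend through parts on which $R$ is negative. We reach a point $b\in Q$ such that $R(b)\le-1$, and $R(C)\le-1$ for every cluster $C$ with $b\in C\subseteq Q$. For $\lambda<\lambda_1$, the $\lambda$-cluster of $b$, when it exists, is contained in $Q$. Note that $b\notin A$ and $u(a,b)=\lambda_1$.

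\emph{The exchange.} Let $X'$ be $X$ with one copy of $a$ replaced by $b$, and let $Y'$ be $Y$ with one copy of $b$ replaced by $a$. We have
\[
S_u(X)=\int_0^\infty\bigg[\binom m2-\sum_{\lambda\text{-clusters }C}\binom{X(C)}2\bigg]d\lambda .
\]
Consider the change in the sum of the integrands for $X$ and $Y$. For $\lambda\ge\lambda_1$ there is no change. For $\lambda<\lambda_1$ there are at most two contributions.
\begin{itemize}
\item The $\lambda$-cluster $C$ of $a$, if it exists, contributes $R(C)-1$. This is nonnegative, and it is at least 1 for $\lambda_0\le\lambda<\lambda_1$.
\item The $\lambda$-cluster $C'$ of $b$, if it exists, contributes $-R(C')-1\ge0$.
\end{itemize}
Since $A$ is protected,
\[
S_u(X')+S_u(Y')-S_u(X)-S_u(Y)\ge\lambda_1-\lambda_0\ge2d(a,b)>0 .
\]
On the other hand, $w(X')+w(Y')\ge w(X)+w(Y)-2d(a,b)$. Move a small probability from $X$ to $X'$, and the same probability from $Y$ to $Y'$. The mean is preserved, the distribution stays optimal, and $\E S_u$ strictly increases. This is a contradiction.
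\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ultra}]
We have already noted concavity. Let $X$ be optimal for $x$, and let $\gamma$ be an optimal transport plan from $x$ to $y$. Move each element $p$ of $X$ to $q$ with probability $\gamma(p,q)/x(p)$. The resulting multiset has mean $y$, and the expected total movement is $\|x-y\|$. Moving one element a distance $\delta$ changes $w+S_{2d}$ by at most $(1+2(m-1))\delta$. So $\Phi_w(y)\ge\Phi_w(x)-(2m-1)\|x-y\|$, which proves (E1).

Property (E2) follows from $0\le S_{2d}\le m(m-1)\Delta$.

Every singleton is a protected 0-cluster of $2d$. By Lemma \ref{l:bal}, the maximum defining $\Phi_w(x)$ is attained by a distribution on configurations compatible with $x$. This proves (E3).
\end{proof}

\subsection*{Proofs for Section 5}

\begin{proof}[Proof of Lemma \ref{l:lip}]
The set of placements does not depend on $x$, and $\Psi_w(T,\cdot)$ is concave for each $T$. So $\Phi_w$ is concave. Clearly $\Phi_w\ge\min w$. Placing all points at a single node of height $\Delta/4$ gives $u_\theta\le8\Delta$, and so $\Phi_w\le\max w+4m^2\Delta+1750m^2\Delta$. This proves (E2).

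For the Lipschitz bound, fix $x,y\in K$, a placement $T$, and an optimal transport plan $\gamma$ from $x$ to $y$. For each $q$ with $y(q)>0$, choose a random point $g(q)$, equal to $p$ with probability $\gamma(p,q)/y(q)$. If $y(q)=0$, put $g(q)=q$. Write $\delta_q=d(q,g(q))$. Then
\begin{equation}\label{e:plan}
\sum_qy(q)\Pr[g(q)=p]=x(p),\qquad\E\sum_qy(q)\delta_q=\|x-y\| .
\end{equation}

Define $T'$, depending on $g$, by placing $q$ at the ancestor $z'_q$ of $z_{g(q)}$ at height $h'_q=h_{g(q)}+\delta_q$. Speeds are at most 1, so $\len(z'_q,z_{g(q)})\le\delta_q$. For points $q,o$ we get
\begin{align*}
d(q,o)&\le\delta_q+\delta_o+\len(z_{g(q)},z_{g(o)})+2h_{g(q)}+2h_{g(o)}\\
&\le\len(z'_q,z'_o)+2h'_q+2h'_o .
\end{align*}
So $T'$ is a placement. Its hierarchy is $h'(q,o)=\max\{h(g(q),g(o)),h'_q,h'_o\}$. Put $j_\theta(q)=\up{h'_q}-\up{h_{g(q)}}$. Since $h(g(q),g(o))\ge\max\{h_{g(q)},h_{g(o)}\}$,
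\[
u'_\theta(q,o)\le u_\theta(g(q),g(o))+16j_\theta(q)+16j_\theta(o).
\]

Fix $\theta$. Given $g$, draw $Y$ from an optimal distribution for $F(w,u'_\theta,y)$, and let $X$ be the multiset obtained by applying $g$ to each element of $Y$. Then
\[
w(Y)+S_{u'_\theta}(Y)\le w(X)+S_{u_\theta}(X)+\sum_qY(q)\big(\delta_q+16(m-1)j_\theta(q)\big).
\]
We have $\E[Y\mid g]=y$, and so $\E X=x$ by \eqref{e:plan}. Taking expectations gives
\[
\E F(w,u'_\theta,y)\le F(w,u_\theta,x)+\E\sum_qy(q)\big(\delta_q+16(m-1)j_\theta(q)\big).
\]
By \eqref{e:shift} and \eqref{e:plan}, the integral of the last term over $\theta$ is at most $24m\|x-y\|$.

Finally, $e(z'_q)\le e(z_{g(q)})$ and $h'_q=h_{g(q)}+\delta_q$. By \eqref{e:plan}, the remaining terms of $\Psi$ grow by at most $7000m\|x-y\|$ in expectation. Thus
\[
\Phi_w(y)\le\E\Psi_w(T',y)\le\Psi_w(T,x)+7024m\|x-y\| .
\]
Taking the infimum over $T$ proves (E1).
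\end{proof}

\begin{proof}[Proof of Lemma \ref{l:exist}]
Points with $x(p)=0$ do not affect $\Psi_w(T,x)$. They can always be placed at an ancestor of the root of height at least $\Delta$, where \eqref{e:dom} holds automatically. So it suffices to place the support of $x$.

We may delete every node with no point at or below it. We may also delete a root that has one child and carries no point. At any other node with one child and no point, we may replace the two incident edges by one edge of the same total duration and length. By the Cauchy--Schwarz inequality this does not increase the energy. After these reductions the tree has at most $2n$ nodes, and the height $H$ of the root equals $h(p,q)$ for some $p,q$ in the support.

Take $X$ to consist of $m\ge2$ independent samples from $x/m$. This shows that $\Psi_w(T,x)\ge\min w+16Hx(p)x(q)/m^2$. So we may assume that $H$ is bounded.

There are finitely many shapes of tree and assignments of points to nodes. For each of them, allow durations to be zero. The heights and speeds that satisfy \eqref{e:dom} then form a compact set. The function $\Psi_w$ is continuous on this set, by \eqref{e:shift} and the bound
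\[
|F(w,u,x)-F(w,u',x)|\le\binom m2\sum_{p,q}|u(p,q)-u'(p,q)| .
\]
So the minimum is attained. Contracting the edges of zero duration gives a placement with the same value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:speed}]
Write $\phi(\xi)=\frac12-\frac13\sqrt{\xi/m}$, so that $\frac16\le\phi\le\frac12$ on $[0,m]$. We argue from the root downwards. The root has speed 0. Suppose that $s(v)\le\phi(x(v))$, and let $a$ be a child of $v$ with $x(a)\ge1$. Let $A$ be the set of points placed at or below $a$, and let $B$ be the set of the other points placed at or below $v$. Thus $x(v)=x(A)+x(B)$. Write $H=H(v)$.

\emph{The variation.} Fix $c\in[0,s(v)]$ and a small $\eta>0$. Insert a new node $v'$ directly above $v$, at height $H+\eta$, and change three edges.
\begin{itemize}
\item The edge from $v$ to $v'$ gets speed $c$.
\item The node $a$ becomes a child of $v'$. Its edge has duration $\tau(a)+\eta$ and length $s(a)\tau(a)+c\eta$.
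\item If $v$ was not the root, the edge above $v'$ has duration $\tau(v)-\eta$ and length $s(v)\tau(v)-c\eta$.
\end{itemize}
If $v$ was the root, then $c=s(v)=0$ and $v'$ is the new root. Since $s(v)\le1/2$, all speeds lie in $[0,1]$ for small $\eta$. No path between old nodes becomes shorter, and no $h_p$ changes. So the result is a placement.

\emph{The change in energy.} The sum $\sum_px(p)e(z_p)$ is the sum over all edges of the mass below the edge times its energy. The energy of an edge is its squared length divided by its duration. So the derivative of this sum at $\eta=0$ is
\begin{align*}
&x(A)\big(2c\,s(a)-s(a)^2\big)+x(B)c^2+x(v)\big(s(v)^2-2c\,s(v)\big)\\
&\qquad=x(v)\big(s(v)-c\big)^2-x(A)\big(s(a)-c\big)^2 .
\end{align*}

\emph{The change in $F$.} The function $h$ rises from $H$ to $H+\eta$ on pairs with one point in $A$ and one in $B$, and is otherwise unchanged. If $\up{H+\eta}=\up H$, then $u_\theta$ does not change. Otherwise $A$ is a $16\up H$-cluster of the new hierarchy $u'_\theta$, because the new $h$ is less than $H$ within $A$ and is at least $H+\eta$ between $A$ and its complement. In that case let $X$ be a balanced maximizer for $F(w,u'_\theta,x)$. Since $x(A)\ge1$, we have $X(A)\le\lceil x(A)\rceil\le2x(A)$. Hence $\E[X(A)X(B)]\le2x(A)x(B)$. The same $X$ is feasible for $F(w,u_\theta,x)$, so for every $\theta$,
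\[
F(w,u'_\theta,x)-F(w,u_\theta,x)\le16\big(\up{H+\eta}-\up H\big)\cdot2x(A)x(B).
\]
By \eqref{e:shift}, the integral over $\theta$ is at most $48\,x(A)x(B)\eta$.

\emph{The bound on $s(a)$.} The placement was optimal, so $\Psi$ cannot decrease. Divide by $\eta$ and let $\eta\to0$. With $\kappa=48/(1728m)=1/(36m)$, we obtain
\[
\big(s(a)-c\big)^2\le\frac{x(v)}{x(A)}\big(s(v)-c\big)^2+\kappa\,x(B)\qquad\text{for every }c\in[0,s(v)] .
\]
Choose $c=\max\{0,\ s(v)-x(A)\sqrt{\kappa/x(v)}\}$. The right side is then at most $\kappa x(A)+\kappa x(B)=\kappa x(v)$. So $s(a)\le c+\sqrt{\kappa x(v)}$.

If $c=0$, this gives $s(a)\le\frac16\le\phi(x(a))$. Otherwise it gives
\[
s(a)\le s(v)+\sqrt\kappa\,\frac{x(v)-x(a)}{\sqrt{x(v)}}
\le\phi(x(v))+2\sqrt\kappa\Big(\sqrt{x(v)}-\sqrt{x(a)}\Big)=\phi(x(a)).
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:light}]
Let $v$ and $v'$ be the ancestors of $z_p$ at heights $2h_p$ and $4h_p$. Creating these nodes keeps the placement optimal. Suppose that $x(v)\ge1$. By Lemma \ref{l:speed}, every edge between $v$ and $v'$ has speed at most $1/2$. So $\len(z_p,v')\le h_p+\frac12\cdot2h_p=2h_p$.

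Attach a new leaf $z'$ of height 0 to $v'$ by an edge of speed 1, which has length $4h_p$. Place $p$ at $z'$ instead of $z_p$. For every $q\ne p$,
\[
d(p,q)\le\len(z_p,z_q)+2h_p+2h_q\le4h_p+\len(v',z_q)+2h_q=\len(z',z_q)+2h_q .
\]
So this is a placement. We compare the three parts of $\Psi$, writing $h_p$ for the old height.
\begin{itemize}
\item For $q\ne p$, the value $h(p,q)$ becomes $\max\{h(p,q),4h_p\}$, and no other value of $h$ increases. Since $h(p,q)\ge h_p$, each $u_\theta(p,q)$ rises by at most $16(\up{4h_p}-\up{h_p})$. Each copy of $p$ in a multiset lies in $m-1$ pairs. By \eqref{e:shift}, the integral of $F$ rises by at most $72m\,x(p)h_p$.
\item We have $e(z')=4h_p+e(v')\le4h_p+e(z_p)$. So the energy term rises by at most $6912m\,x(p)h_p$.
\item The height term falls by $7000m\,x(p)h_p$.
\end{itemize}
As $72+6912<7000$, the value of $\Psi$ strictly decreases. This contradicts optimality.
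\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mart}]
Let $L_t=\sum_{i\le t}\|X_i-X_{i-1}\|$. Let $\Phi_t$ be the envelope, given by Theorem \ref{t:env}, of the 1-Lipschitz function $X\mapsto L_t+\|X-X_t\|$. The functions with indices $t-1$ and $t$ both take the value $L_t$ at $X_t$. The only configuration compatible with $X_t$ is $X_t$ itself. So $\Phi_t(X_t)=\Phi_{t-1}(X_t)$ by (E3). By Jensen's inequality and (E1),
\[
\E[\Phi_t(X_t)\mid\mathcal F_{t-1}]\le\Phi_{t-1}\big(\E[X_t\mid\mathcal F_{t-1}]\big)\le\Phi_{t-1}(X_{t-1})+\rho\,\big\|\E[X_t\mid\mathcal F_{t-1}]-X_{t-1}\big\| .
\]
Take expectations and sum over $t$. By (E2), $\Phi_N\ge L_N$ and $\Phi_0\le2\rho m\Delta$, which proves the claim.
\end{proof}

\end{document}
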